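# Large gradients of the modified Liu-Storey method on analytic functions: a sharp $N/\log N$ bound and a polynomial example

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Liu-Storey method of Cao and Wang is known to satisfy $\liminf\|g_k\|=0$ under the strong Wolfe-Powell line search with $\sigma<\frac12$. We prove that, under the same line search, every run on a real analytic function with a bounded level set satisfies $\sum_{k\le N}\|g_k\|=O(N/\log N)$. This order cannot be improved. We construct a coercive polynomial in four variables on which, from a nonempty open set of starting points and with suitably chosen steps, at least a constant times $N/\log N$ of the first $N$ gradients have norm at least $\frac12$. Thus $\liminf$ cannot be replaced by $\lim$, even for polynomials. Each step of the example satisfies the strong Wolfe-Powell conditions and is a local minimizer along the search line, though not necessarily the first or the global one. The example therefore also applies to the Wei-Yao-Liu method.

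**Key words:** unconstrained optimization; conjugate gradient method; SWP line search; Łojasiewicz inequality; counterexample

## 0 Introduction

Let $f:\mathbf R^n\to\mathbf R$ be a smooth function with gradient $g$. A conjugate gradient method for minimizing $f$ has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{0.1}$$

where $g_k=g(x_k)$. The strong Wolfe-Powell (SWP) line search accepts any $\alpha_k>0$ with

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^{\mathrm T}d_k,\tag{0.2}$$

$$|g_{k+1}^{\mathrm T}d_k|\le-\sigma g_k^{\mathrm T}d_k.\tag{0.3}$$

Cao and Wang [1] modified the Liu-Storey formula [2] to

$$\beta_k^{MLS}=\frac{g_k^{\mathrm T}\bar y_{k-1}}{\mu|g_k^{\mathrm T}d_{k-1}|-g_{k-1}^{\mathrm T}d_{k-1}},\qquad \bar y_{k-1}=g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1},\tag{0.4}$$

with $\mu>1$. The numerator is that of the Wei-Yao-Liu (WYL) formula $\beta_k^{WYL}=g_k^{\mathrm T}\bar y_{k-1}/\|g_{k-1}\|^2$; see [3, 4]. Using the theory of Gilbert and Nocedal [5], they obtained $\liminf\|g_k\|=0$ for $0<\delta<\sigma<\frac12$, assuming a bounded level set and a Lipschitz gradient.

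This conclusion concerns only a subsequence, and for analytic functions one would expect more. Absil, Mahony and Andrews [6] proved that bounded Wolfe iterates on an analytic function converge to a single stationary point if the angle between $d_k$ and $-g_k$ stays away from $\pi/2$. The MLS method has no such angle bound. It does have sufficient descent, nonnegative $\beta_k$ and Property (\*) of [5], and we ask what these can achieve in its place.

Let us recall some existing counterexamples. Powell [7] showed that the Polak-Ribière-Polyak method can cycle near nonstationary points. Dai et al. [8] showed that, for methods of that type, neither the bounded level set nor $\beta_k\ge0$ can be dropped. For BFGS, Dai [9] gave a polynomial example that is unbounded below, and Mascarenhas [10] gave a nonpolynomial one with bounded level sets. Recent examples for BFGS, Hestenes-Stiefel and DFP are in [11, 12]. In all of these the gradients stay away from zero. They do not show what can happen on an analytic function when a global convergence theorem applies.

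We prove two matching results.

- For an analytic $f$ with a bounded level set, every SWP run with $\sigma<\frac12$ has $\sum_{k\le N}\|g_k\|=O(N/\log N)$ (Theorem 2.1). In particular, no cycle of bounded length can pass through a nonstationary point.
- On a certain coercive polynomial there are runs, with steps that are local line minimizers, that attain this order and have a nonstationary cluster point (Theorem 3.1).

Both results come from the normalization in $\bar y_{k-1}$. Because of it, the quantity $\|d_k\|/\|g_k\|^2$ inherits at most a constant multiple of its previous value. On an analytic function, at least a constant times $\log k$ iterations must then pass between a sharp turn and a long step. The example shows that this many iterations are enough.

Section 1 states the algorithm and the assumption. Section 2 proves the upper bound, and Section 3 constructs the example.

## 1 The modified Liu-Storey method

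Put $s_k=x_{k+1}-x_k$ and

$$m_k=1-\frac{g_{k+1}^{\mathrm T}g_k}{\|g_{k+1}\|\,\|g_k\|}\in[0,2].$$

Then (0.4) becomes

$$\beta_{k+1}^{MLS}=\frac{m_k\|g_{k+1}\|^2}{\mu|g_{k+1}^{\mathrm T}d_k|-g_k^{\mathrm T}d_k}.\tag{1.1}$$

**Algorithm** Fix $\mu\ge0$ and $0<\delta<\sigma<\frac12$.

Step 0 Choose $x_1$. Put $d_1=-g_1$ and $k=1$.

Step 1 If $g_k=0$, stop. Otherwise choose $\alpha_k>0$ satisfying (0.2) and (0.3).

Step 2 Form $x_{k+1}$ and $d_{k+1}$ from (0.1) and (0.4). Increase $k$ by one and return to Step 1.

We consider only infinite runs.

**Assumption** (i) The level set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

(ii) The function $f$ is real analytic on $\mathbf R^n$.

Let $D$ be the diameter of $\Omega$. Let $L$ be a Lipschitz constant of $g$ on a ball containing all points within distance $D$ of $\Omega$. A coercive polynomial satisfies both this Assumption and that of [1].

We call a step an **exact Wolfe step** if

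$$g_{k+1}^{\mathrm T}d_k=0,\qquad d_k^{\mathrm T}\nabla^2f(x_{k+1})d_k>0,$$

and (0.2) holds with $\delta=\frac12$. Such a step is accepted for all admissible $\delta$ and $\sigma$. If all steps are of this kind, then $g_k^{\mathrm T}d_k=-\|g_k\|^2$, and $\beta_k^{MLS}=\beta_k^{WYL}$ for every $\mu$.

Let $v$ be any positive multiple of $d_k$, and put $w=-g_k^{\mathrm T}v$. After an exact Wolfe step,

$$d_{k+1}=-g_{k+1}+\frac{m_k\|g_{k+1}\|^2}{w}\,v.\tag{1.2}$$

If $m_k>0$, the next pair $(v,w)$ may therefore be taken as

$$v^+=v-\frac{w}{m_k}\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad w^+=\frac w{m_k}.\tag{1.3}$$

## 2 Convergence analysis of the Algorithm

The Assumption holds throughout this section. Put

$$c=1-2\sigma,\qquad \hat d_k=\frac{d_k}{\|d_k\|},\qquad w_k=\frac{\|g_k\|^2}{\|d_k\|}.$$

The first lemma collects standard estimates from [1, 5].

**Lemma 2.1** There is $c_1>0$ such that, for all $k$,

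$$cw_k\le-g_k^{\mathrm T}\hat d_k\le2w_k,\qquad \|\hat d_{k+1}-\hat d_k\|\le\frac{2w_{k+1}}{\|g_{k+1}\|},\tag{2.1}$$

$$\frac1{w_{k+1}}\le\frac1{\|g_{k+1}\|}+\frac{m_k}{cw_k},\qquad m_k\le\frac{2L^2\|s_k\|^2}{\|g_k\|^2},\tag{2.2}$$

$$f(x_k)-f(x_{k+1})\ge\delta c\,w_k\|s_k\|\ge c_1w_k^2.\tag{2.3}$$

**Proof** If $d_k$ is a descent direction, (0.3) and (1.1) give $\beta_{k+1}\ge0$ and $|\beta_{k+1}g_{k+1}^{\mathrm T}d_k|\le2\sigma\|g_{k+1}\|^2$. The first part of (2.1) follows by induction.

We have $\hat d_{k+1}=-g_{k+1}/\|d_{k+1}\|+\tau\hat d_k$ with $\tau\ge0$. Taking norms gives $|1-\tau|\le\|g_{k+1}\|/\|d_{k+1}\|$, which proves the second part of (2.1).

For the first part of (2.2), divide $\|d_{k+1}\|\le\|g_{k+1}\|+\beta_{k+1}\|d_k\|$ by $\|g_{k+1}\|^2$. For the second, $\sqrt{2m_k}$ is the distance between the two normalized gradients, which is at most $2\|g_{k+1}-g_k\|/\|g_k\|$.

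Finally, (0.3) gives $L\|s_k\|\ge(1-\sigma)cw_k$. With (0.2), this proves (2.3). ∎

We shall use an observation from [5]. If the directions $\hat d_i$ in a block of consecutive steps are all within distance $1$ of a unit vector $e$, then $e^{\mathrm T}s_i\ge\|s_i\|/2$. These steps therefore have total length at most $2D$.

The next lemma is a crude quantitative form of the argument in [5]. Any negative power of $N$ would serve.

**Lemma 2.2** We have $\min_{k\le N}\|g_k\|=O(N^{-1/5})$.

**Proof** Let $G$ be the minimum and put $\eta_k=G/w_k$. Then $\eta_1\le1$, and (2.2) gives $\eta_{k+1}\le1+m_k\eta_k/c$ for $k<N$. Choose $C_0$ with $16L^2D^2/(cC_0^2)<c/3$, and put $M=\lceil C_0/G\rceil$.

We claim that any $M+1$ consecutive indices in $[1,N]$ include one with $\eta_i<2M$. Otherwise let $k,\dots,k+M$ be the earliest block without one. Then $k\ge2$ and $\eta_{k-1}<2M$, so $\eta_k\le6M/c$.

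By (2.1), successive directions in the block differ by at most $1/M$. Hence $\sum_{i=k}^{k+M-1}\|s_i\|\le2D$. For these $i$ we have $\eta_{i+1}\ge2$, and so

$$\eta_{i+1}\le\frac{2m_i}c\eta_i\le\frac{4L^2\|s_i\|^2}{cG^2}\eta_i.$$

The arithmetic-geometric mean inequality gives

$$\eta_{k+M}\le\Big(\frac{16L^2D^2}{cG^2M^2}\Big)^M\eta_k<\frac c3\eta_k\le2M,$$

a contradiction.

It follows that $\sum_kw_k^2\ge\lfloor N/(M+1)\rfloor\,G^2/(4M^2)$. The sum is finite by (2.3), and $M=O(1/G)$. Thus $N=O(G^{-5})$. ∎

**Lemma 2.3** There are positive integers $r,J$ such that the following holds for all sufficiently small $\epsilon>0$, uniformly in $x\in\Omega$ and unit vectors $e$. The set

$$\{t\in[-D,D]:|e^{\mathrm T}g(x+te)|\le\epsilon^r\}$$

contains at most $J$ points whose mutual distances are all at least $\epsilon$.

**Proof** The analytic function $\phi(t)=e^{\mathrm T}g(x+te)$ is not identically zero, since $\Omega$ contains no line. So at every $(x,e,t)$ some derivative $\phi^{(i)}(t)$, $i\ge0$, is nonzero. By compactness there are $r$, $c_0>0$ and $\lambda>0$, independent of $x$ and $e$, with this property: on each subinterval of $[-D,D]$ of length at most $\lambda$, some $i<r$ satisfies $|\phi^{(i)}|\ge c_0$ throughout.

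Suppose such a subinterval contains $r$ of the points in question. Form the divided difference of $\phi$ at $i+1$ of them. Its modulus is at least $c_0/i!$ by the mean value theorem, and at most $(i+1)\epsilon^{r-i}\le r\epsilon$. This is impossible for small $\epsilon$. We may take $J=r\lceil2D/\lambda\rceil$. ∎

We also use the Łojasiewicz gradient inequality [13]; see also [6]. If $f$ is real analytic near $\bar x$, there are $C>0$ and $\vartheta\in(0,1)$ such that $|f(x)-f(\bar x)|^\vartheta\le C\|g(x)\|$ near $\bar x$.

**Theorem 2.1** Suppose that the Assumption holds. Every infinite run of the Algorithm satisfies

$$\sum_{k=1}^N\|g_k\|=O\Big(\frac N{\log N}\Big),$$

where the constant may depend on the run. In particular, for each $\gamma>0$, only $O(N/\log N)$ indices $k\le N$ have $\|g_k\|\ge\gamma$.

**Proof** Put $\Delta_k=f(x_k)-\lim_jf(x_j)>0$. Cover the compact cluster set by finitely many Łojasiewicz neighborhoods, and increase the exponent to absorb the constants. This gives $\vartheta\in(0,1)$ and $k_0$ such that

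$$\Delta_k<1,\qquad \|g_k\|\ge\Delta_k^\vartheta\qquad(k\ge k_0).$$

From now on all indices are at least $k_0$. Since $\Delta_k$ decreases, Lemma 2.2 gives

$$\Delta_k=O(k^{-1/5}).\tag{2.4}$$

Put $\zeta_k=\Delta_k^\vartheta/w_k$ and $B=2/c$. By Lemma 2.1,

$$1+\zeta_{k+1}\le2+\frac{m_k}c\zeta_k\le B(1+\zeta_k),\tag{2.5}$$

$$\|\hat d_{k+1}-\hat d_k\|\le\frac2{\zeta_{k+1}},\qquad |g_k^{\mathrm T}\hat d_k|\le\frac2{\zeta_k}.\tag{2.6}$$

Let $\nu=(1-\vartheta)/(r+3)$. Call $k$ *long* if $\|s_k\|\ge2\Delta_k^\nu$, and *large* if $\|g_k\|\ge\Delta_k^{\nu/4}$.

*Counting long indices.* Let $l$ be a sufficiently late long index, and put $\epsilon=\Delta_l^\nu$. By (2.3), $\zeta_l\ge2\delta c\,\epsilon^{-r-2}$. Consider the window

$$l-\log_B(1/\epsilon)\le i\le l.$$

There (2.5) gives $\zeta_i\ge\frac12B^{i-l}\zeta_l$, so the sum of $1/\zeta_i$ over the window is $O(\epsilon^{r+1})$. By (2.6), $\|\hat d_i-\hat d_l\|=O(\epsilon^{r+1})$, and the steps in the window have total length at most $2D$.

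Put $t_i=\hat d_l^{\mathrm T}(x_i-x_l)\in[-D,D]$. Then

$$x_i=x_l+t_i\hat d_l+O(\epsilon^{r+1}),\qquad t_{i+1}-t_i\ge\|s_i\|/2.$$

By (2.6) again,

$$|\hat d_l^{\mathrm T}g(x_l+t_i\hat d_l)|=O(\epsilon^{r+1})\le\epsilon^r.$$

Each long $i$ in the window has $t_{i+1}-t_i\ge\Delta_i^\nu\ge\epsilon$. By Lemma 2.3, the window contains at most $J$ long indices.

For $l\ge\sqrt N$, the window has length at least a constant times $\log N$, by (2.4). Divide $[\sqrt N,N]$ into intervals of that length and apply the bound to the last long index of each. There are thus $O(N/\log N)$ long indices up to $N$.

*Counting large indices.* Put $j=\lceil1/\nu\rceil$. By the previous count, it suffices to count large $k\ge\sqrt N$ for which none of $k,\dots,k+j-1$ is long.

For such $k$, and $N$ sufficiently big, these $j$ steps have length at most $2\Delta_k^\nu$. Hence $\|g_i\|\ge\frac12\Delta_k^{\nu/4}$ for $k\le i\le k+j$. For $k\le i<k+j$, (2.2) and (2.3) give

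$$2m_i/c=O(\Delta_k^{3\nu/2})\le\Delta_k^\nu,\qquad w_{i+1}=O(\Delta_k^{1/2})\le\min\{1,\tfrac12\|g_{i+1}\|\}.$$

By (2.2), $w_i\le\Delta_k^\nu w_{i+1}$. Therefore $w_k\le\Delta_k$ and $\zeta_k\ge\Delta_k^{-\nu}$. Now (2.5) yields

$$1+\zeta_{k+1}\le3\Delta_k^\nu(1+\zeta_k).$$

So the nonnegative quantity $\log(1+\zeta_k)$ falls by at least a constant times $\log N$ at each such index. It rises by at most $\log B$ at any index. Hence there are $O(N/\log N)$ large indices up to $N$.

The gradients at large indices are bounded. All other gradients are $O(k^{-\nu/20})$, by (2.4). Summation proves the theorem. ∎

## 3 A polynomial example

The iterates will travel back and forth between two stationary points, stopping each time near their nonstationary midpoint. Near an endpoint they turn around and then follow a small expanding zigzag. On the zigzag successive gradients are almost opposite, so $m_k\approx2$ and each step halves $w$. After logarithmically many steps, $w$ is small enough for the next long step to satisfy (0.2).

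Prescribing derivatives at chosen points and then interpolating is a device familiar from [7, 9, 10]. Here the zigzag has unboundedly many steps, so it must instead come from a stable recurrence.

### 3.1 A stable zigzag

Let $\Psi$ be an even polynomial with $\Psi(0)=0$. Then $\Psi(qt)/t$ is a polynomial in $(t,q)$. We shall see that, for large $t$, an exact step on this polynomial multiplies $t$ by a factor $\Lambda$ and approximately obeys the following recurrence.

For a state $S=(u,P,W)$, define

$$U(\Lambda)=\Lambda\big(P(\Lambda-1)-u\big),\qquad \varphi_S(\Lambda)=\frac{\Psi(U(\Lambda))}{\Lambda}.$$

Define $S^+(\Lambda)=(u^+,P^+,W^+)$ by

$$u^+=U(\Lambda),\qquad W^+=\tfrac12\Lambda^2W,\qquad P^+=\frac{W^+}{\Psi'(u^+)}-\Lambda^2P.\tag{3.1}$$

Put $P_*=2+\frac32\sqrt2$ and $S_*=(1,P_*,3P_*)$.

**Lemma 3.1** There are such a polynomial $\Psi$ with $\Psi(1)=1+2P_*$, a compact neighborhood $\mathcal B$ of $S_*$ in $(0,\infty)^3$, a compact interval $I\subset(1.35,1.5)$ and $\epsilon_0>0$ with the following properties for every $S\in\mathcal B$.

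(a) On $I$ we have $|U-1|\le0.05$ and $\Psi'(U)\ge\frac12$.

(b) If $\|\varphi-\varphi_S\|_{C^2(I)}\le\epsilon_0$, then $\varphi$ has an interior critical point $\Lambda$ with $\varphi''(\Lambda)>0$. The ball of radius $\epsilon_0$ about $S^+(\Lambda)$ lies in $\mathcal B$, and

$$\Psi(u)-\varphi(\Lambda)\ge\tfrac12(\Lambda-1)W+\epsilon_0.\tag{3.2}$$

**Proof** Take $\Psi$ of degree at most three in $u^2$, with

$$\Psi(0)=0,\qquad\Psi(1)=1+2P_*,\qquad\Psi'(1)=1,\qquad\Psi''(1)=\Gamma>0.$$

Since $\Lambda U'=U+P\Lambda^2$,

$$\Lambda^2\varphi_S'=\Psi'(U)(U+P\Lambda^2)-\Psi(U).$$

Note that $P_*(2-\sqrt2)=1+\sqrt2$. At $S=S_*$ and $\Lambda=\sqrt2$ we therefore have

$$U=1,\qquad\varphi_S'=0,\qquad\Lambda^3\varphi_S''=\Gamma(1+2P_*)^2+4P_*>0,\qquad S^+=S_*.$$

The implicit function theorem gives a smooth critical point $\Lambda(S)$ for $S$ near $S_*$. The map $\mathcal T(S)=S^+(\Lambda(S))$ fixes $S_*$.

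With $\lambda=d\Lambda/\Lambda$, its differential at $S_*$ is determined by

$$\begin{aligned}
du^+&=(1+2P_*)\lambda+(2-\sqrt2)\,dP-\sqrt2\,du,\\
\Gamma(1+2P_*)\,du^+&=-2\,dP-4P_*\lambda,\\
dW^+&=dW+6P_*\lambda,\\
dP^+&=dW^++\frac{P_*-1}{1+2P_*}\,(2\,dP+4P_*\lambda).
\end{aligned}$$

As $\Gamma\to\infty$, the Jacobian converges to a matrix whose first row is zero and whose $(P,W)$ block is

$$\begin{pmatrix}\rho-6\tau&1\\-6\tau&1\end{pmatrix},\qquad \tau=\frac{1+\sqrt2}{1+2P_*}=0.261\ldots,\qquad \rho=\frac{(2-4\tau)(P_*-1)}{1+2P_*}=0.322\ldots.$$

This block has determinant $\rho$ and trace $-0.244\ldots$. Its eigenvalues are therefore nonreal, with modulus $\sqrt\rho<1$. Fix $\Gamma$ so large that the Jacobian has spectral radius less than one. In a suitable norm, $\mathcal T$ maps every sufficiently small closed ball about $S_*$ into its interior.

At the fixed point,

$$\Psi(1)-\varphi_{S_*}(\sqrt2)=2.70\ldots>2.56\ldots=\tfrac12(\sqrt2-1)\cdot3P_*.$$

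Choose a small interval $I$ about $\sqrt2$, then a small ball $\mathcal B$ as above, and then a small $\epsilon_0$. Properties (a) and (b) follow by continuity and compactness. ∎

### 3.2 The turn

Let $t_0\ge100$. It will be fixed in the proof of Lemma 3.3, depending only on the objects of Lemma 3.1. Put $\omega=3P_*/t_0^2$ and $\kappa=1+1/\sqrt2$. Consider the following data in the $(t,q)$ plane.

| $i$ | $Q_i$ | $F(Q_i)$ | $\nabla F(Q_i)$ |
|---|---|---|---|
| 1 | $(1,-2)$ | 5 | $(0,-\omega)$ |
| 2 | $(0,-2)$ | 4 | $(0,-\omega)$ |
| 3 | $(0,-1-1/t_0)$ | 3 | $(-\omega,0)$ |
| 4 | $(1,-1/t_0)$ | 2 | $(-\kappa\omega,\kappa\omega)$ |
| 5 | $(t_0,-1/t_0)$ | 1 | $(0,-3)$ |

**Lemma 3.2** There is a polynomial $F=\Psi(qt)/t+R(t,q)$ with these data and with $\nabla^2F(Q_i)$ equal to the identity, such that

$$|\partial^\alpha R|\le t^{-5}\quad(|\alpha|\le2)\qquad\text{on }\ \mathcal R=\{t\ge1.3t_0,\ |qt|\le1.1\}.\tag{3.3}$$

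Started at $Q_2$, the Algorithm on $F$ can visit $Q_3,Q_4,Q_5$ by exact Wolfe steps, with strict inequality in (0.2) for $\delta=\frac12$. It leaves $Q_5$ with $v=(1,\omega/3)$ and $w=\omega$.

**Proof** Take $R=(t_0q)^K\Pi_K$. The data prescribe the derivatives of $\Pi_K$ up to order two at five points. These derivatives are $O(K^2)$, because $|t_0q|\ge1$ at each point. Hermite interpolation gives $\Pi_K$ with coefficients $O(K^2)$ and degree at most some $d$ independent of $K$.

On $\mathcal R$ we have $|t_0q|\le1.1t_0/t\le11/13$. Thus

$$t^5|\partial^\alpha R|\le CK^4t^{d+5}(1.1t_0/t)^{K-2},$$

which tends to zero uniformly on $\mathcal R$ as $K\to\infty$. A large $K$ gives (3.3).

At $Q_2$ take $v=(0,1)$ and $w=\omega$. The three successive values of $m_k$ are $1$, $1/(2\kappa)$ and $\kappa$. By (1.3), the pairs $(v,w)$ at $Q_3,Q_4,Q_5$ are

$$\big((1,1),\,\omega\big),\qquad\big((2,0),\,2\kappa\omega\big),\qquad\big((2,2\omega/3),\,2\omega\big).$$

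Each of these points lies on the preceding search ray, and its gradient is orthogonal to that ray. Each step lowers $F$ by $1$, while $-g_k^{\mathrm T}s_k\le\kappa\omega t_0<1$. ∎

### 3.3 The objective function

Write points of $\mathbf R^4$ as $x=(a,b,y,z)$, with coordinate vectors $e_a,e_b,e_y,e_z$. Put $p=11\deg F$ and

$$X=a+1-\frac{y^3}3-\frac{z^2}4,\qquad Y=y+y^2X,\qquad t=\frac X{Y^{11}},\qquad q=\frac b{Y^{11}}-1.$$

The coordinate $y$ sets the size of the turn. The terms $y^3/3$ and $z^2/4$ tilt the outgoing direction, so that $y$ decreases slowly and $z$ returns almost to zero.

Let $H(a,b,y,z)=(-a,-b,y,z)$. Define the polynomials

$$f_{-1}=Y^p+Y^{p+2}F(t,q),\qquad f_0=y^p+z+\tfrac12a^2,\qquad f_1=f_{-1}\circ H.$$

For $i\in\{-1,0,1\}$, let $\pi_i(a)$ be the polynomial of degree less than $6p$ such that $\pi_i-1$ vanishes to order $2p$ at $i$ and $\pi_i$ vanishes to order $2p$ at the other two nodes. Our objective is

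$$f(x)=\sum_{i=-1}^1\pi_i(a)f_i(x)+\prod_{i=-1}^1\|x-ie_a\|^{2E},\tag{3.4}$$

where $E\ge p$ is an integer and $6E$ exceeds the degree of the sum.

Then $f$ is coercive and $f\circ H=f$. Within distance $O(h)$ of $ie_a$, the derivatives of $f-f_i$ of order $j\le2$ are $O(h^{2p-j})$.

Below, $h>0$ is small, and constants in $O(\cdot)$ and $\asymp$ depend only on $f$. We record two facts about $f$ near $-e_a$.

First, suppose $y=h$, $X=0$, $b=h^{11}$ and $|z|\le h^{p+2}$ at a point $x_*$. Substitution gives

$$h^{-p-2}\big(f(x_*+h^{11}\xi)-h^p\big)=F(\xi_a,\xi_b)+O(h)\tag{3.5}$$

in $C^2$ on bounded sets of $\xi$. The Algorithm is invariant under translations and positive scalings of $x$ and $f$. By the implicit function theorem, nondegenerate line minimizers of $F$ therefore persist for $f$ at this scale.

Second, suppose that $x=-e_a+O(h)$, that $Y\asymp h$, and that $(t,q)$ lies in $\mathcal R$ or in a fixed bounded set. Then

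$$g=Y^{p-9}\big(F_t\nabla X+F_qe_b+\chi\nabla Y\big)+O(h^{2p-1}),\tag{3.6}$$

where

$$\chi=pY^8+Y^{10}\big((p+2)F-11tF_t-11(q+1)F_q\big)=O(h^8),$$

$$\nabla X=(1,0,-y^2,-z/2),\qquad\nabla Y=(1+2yX)e_y+y^2\nabla X.$$

### 3.4 One passage

Call $(x_k,d_k)$ a **restart of size $h$** if

$$y=h,\qquad|z|\le h^{p+2},\qquad\|(t,q)-Q_2\|\le\sqrt h\tag{3.7}$$

at $x_k$, and

$$d_k=-g_k+\|g_k\|\varrho,\qquad\|\varrho\|\le h^3,\quad|\varrho_y|\le h^5,\quad|\varrho_z|\le h^{p+3}.\tag{3.8}$$

This only describes a state. The Algorithm itself is unchanged.

**Lemma 3.3** Let $t_0$ be sufficiently large, and then $h$ sufficiently small. From a restart of size $h$ with last coordinate $z_0$, a sequence of $O(\log(1/h))$ exact Wolfe steps within $O(h)$ of $-e_a$ leads to an iterate with

$$x=\big(-1+O(h^3),\ h^{11}+O(h^{12}),\ h+O(h^7),\ z_0+O(h^{p+7})\big),$$

$$f(x)=h^p+O(h^{p+2}),\qquad g/\|g\|=\pm e_b+O(h^8),$$

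$$v=\big(1,\ O(h^{12}),\ -h^2+O(h^5),\ -z_0/2+O(h^{p+3})\big),\qquad w\asymp h^{p+3}.\tag{3.9}$$

**Proof** *The first three steps.* Start with $v=d_k/\|g_k\|$. By (3.5) and Lemma 3.2, three exact Wolfe steps follow the path $Q_2,Q_3,Q_4,Q_5$, with scaled errors $O(\sqrt h)$.

From then on normalize $v$ by $v_a=1$. Let $\iota$ be the sign of $q$, put $\hat g=h^{9-p}g$, and define the state

$$S=(u,P,W)=\big(\iota qt,\ -\iota t^2v_b,\ -t^2\hat g^{\mathrm T}v\big).$$

At the iterate near $Q_5$ we have $S=S_*+O(\sqrt h)\in\mathcal B$ and $g/\|g\|=\iota e_b+O(\sqrt h)$.

We show by induction that, while $t<h^{-6}$, there is another exact Wolfe step with these properties:

- it ends in $\mathcal R$, reverses $\iota$ and keeps $S\in\mathcal B$;
- it multiplies $t$ by a factor in $[1.3,1.6]$ and has length $O(h^{11}t)$;
- it adds a multiple $O(t^{-2})$ of the new $\hat g$ to $v$, after which normalization multiplies $v$ by $1+O(t^{-2})$.

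*The last two coordinates.* Include in the induction the bounds

$$|v_y|\le2h^2\|v\|,\qquad|v_z|\le h^{p+2}\|v\|\tag{3.10}$$

for the steps already taken. Their total length is $O(h^5)$, by geometric summation. Hence

$$X=O(h^5),\qquad y=h+O(h^7),\qquad Y=h+O(h^7),\qquad z=z_0+O(h^{p+7}).\tag{3.11}$$

Consider the linear forms $\ell_1(v)=v_y+h^2v_a$ and $\ell_2(v)=v_z+z_0v_a/2$. By (3.6) and (3.11), every gradient so far satisfies $\ell_1(\hat g)=O(h^8)$ and $\ell_2(\hat g)=O(h^{p+7})$. The coefficients of $\hat g$ in the updates have bounded absolute sum, and the normalizing factors have bounded product. With (3.8), this gives

$$\ell_1(v)=O(h^5),\qquad\ell_2(v)=O(h^{p+3})\tag{3.12}$$

for the current direction, uniformly in the number of steps. For small $h$, (3.12) implies (3.10) for the next step.

Along the next search segment, (3.11) remains valid. The derivatives in the direction $v$ satisfy

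$$\dot X=1+O(h^4),\qquad\ddot X=O(h^5),\qquad\dot Y=\ell_1(v)+O(h^6)=O(h^5),\qquad\ddot Y=O(h^3).$$

*The line search.* Parametrize the line by $x(\Lambda)=x+(\Lambda-1)Xv$, $\Lambda\in I$. Symbols without an argument refer to the current iterate. Since $X=tY^{11}$ and $t\le h^{-6}$, the preceding derivative bounds give, in $C^2(I)$,

$$Y(\Lambda)=Y+O(h^{16}t),\qquad t(\Lambda)=t\big(\Lambda+O(h^4)\big),\qquad q(\Lambda)=q+(\Lambda-1)tv_b+O(h^{15}t).$$

Consequently

$$q(\Lambda)t(\Lambda)=-\iota U(\Lambda)+O(h^3),\qquad Y(\Lambda)^p-Y^p=\frac{h^{p+2}}t\,O(h^{13}t^2)=\frac{h^{p+2}}t\,O(h).$$

By Lemma 3.1(a), $(t(\Lambda),q(\Lambda))\in\mathcal R$.

Write $\mathcal E$ for any error bounded by $C_1t_0^{-2}+O(\sqrt h)$, where $C_1$ depends only on $\Psi$, $\mathcal B$ and $I$. Because (3.3) holds with constant one, we obtain

$$\varphi(\Lambda):=\frac t{h^{p+2}}\big(f(x(\Lambda))-Y^p\big)=\varphi_S(\Lambda)+\mathcal E\qquad\text{in }C^2(I).$$

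Fix $t_0$ so large, and then take $h$ so small, that the errors $\mathcal E$ here and below are at most $\epsilon_0/2$. Lemma 3.1(b) gives a nondegenerate line minimizer $\Lambda\in I$. Take $x(\Lambda)$ as the next iterate.

In units of $h^{p+2}/t$, the quantity $-g_k^{\mathrm T}s_k$ equals $(\Lambda-1)W+\mathcal E$, and $f(x)-Y^p$ equals $\Psi(u)+\mathcal E$. The one exception is the iterate near $Q_5$, where $f(x)-Y^p$ is close to $t_0$ in these units and so is larger than $\Psi(u)$. In both cases (3.2) gives (0.2) with $\delta=\frac12$.

*The new state.* By (3.3) and (3.6), the new scaled gradient is $-\iota\Psi'(U(\Lambda))e_b+\mathcal E$. The preceding gradient has direction $\iota e_b+\mathcal E$. Hence $m_k=2+\mathcal E$, and (1.3) gives

$$v^+=v+\frac1{t^2}\Big(\frac{\iota W}{2\Psi'(U(\Lambda))}e_b+\mathcal E\Big),\qquad w^+=\frac w{2+\mathcal E}.$$

After normalization, comparison with (3.1) shows that the new state is $S^+(\Lambda)+\mathcal E$. It lies in $\mathcal B$, which closes the induction.

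Stop at the first iterate with $t\ge h^{-6}$. This takes $O(\log(1/h))$ steps. There $q=O(h^6)$, $v_b=O(h^{12})$, $F_t=O(h^{12})$ and $w=h^{p-9}W/t^2\asymp h^{p+3}$. The remaining assertions follow from (3.6), (3.11), (3.12) and $b=Y^{11}(1+q)$. ∎

**Lemma 3.4** For sufficiently small $h$, three more exact Wolfe steps can be taken from the last iterate of Lemma 3.3. The first ends within $O(h)$ of the origin, and the other two within $O(h)$ of $e_a$. The image under $H$ of the final point and direction is a restart of size

$$h'=h-2h^2+O(h^5).$$

**Proof** *The midpoint.* Parametrize the search line by $a$. For $|a|\le h$, the derivative of $f$ along the line is

$$a+py^{p-1}v_y+v_z+O(h^{2p-1}),$$

and the second derivative is $1+O(h)$. So there is a nondegenerate line minimizer with $a=O(h^{p+1})$. At this point

$$y=h-h^2+O(h^5),\qquad z=O(h^{p+2}),$$

$$f=h^p-ph^{p+1}+O(h^{p+2}),\qquad g=e_z+O(h^{p-1}).$$

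The decrease in $f$ has order $h^{p+1}$, whereas $-g_k^{\mathrm T}s_k=O(h^{p+3})$. This is therefore an exact Wolfe step. The two gradients are almost orthogonal, so $m_k=1+O(h)$. By (1.3), $v$ changes by $O(h^{p+3})$, and (3.9) still holds after normalization.

*The arrival.* Continue along the new line to $a=1+O(h^3)$, and apply $H$. The transformed line has direction

$$v=\big(-1,\ O(h^{12}),\ O(h^2),\ O(h^{p+2})\big).\tag{3.13}$$

It crosses $X=0$ at a point where

$$y=h-2h^2+O(h^5),\qquad z=O(h^{p+3}),\qquad b=-h^{11}\big(1+O(h)\big).$$

The bound on $z$ holds because the slope $-z_0/2$ has acted over a distance $2+O(h^3)$.

At the crossing, $q=-2+O(h)$. Apply (3.5) with this new value of $y$. It gives a nondegenerate line minimizer with $(t,q)=Q_1+O(h)$. The function value there is $h^p-2ph^{p+1}+O(h^{p+2})$, so this is again an exact Wolfe step.

At this point $F_q=-\omega+O(h)$. Substituting (3.6) and (3.13) into $g^{\mathrm T}v=0$ gives $F_t=O(h^8)$. Hence

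$$\|g\|\asymp h^{p-9},\qquad g/\|g\|=-e_b+O(h^8).\tag{3.14}$$

Once more $m_k=1+O(h)$. So $w\asymp h^{p+3}$ persists, and $v$ changes by a multiple $O(h^{12})$ of $g/\|g\|$. By (3.6), $g_z/\|g\|=O(h^{p+3})$. Thus (3.13) persists after normalization.

*The restart.* By (3.5), the new ray has a nondegenerate line minimizer with $(t,q)=Q_2+O(h)$. The decrease in $f$ is $h^{p+2}(1+O(h))$, which exceeds $-g_k^{\mathrm T}s_k=O(h^{p+14})$. This is the third exact Wolfe step.

The proof of (3.14) applies at this point too. The last two gradients therefore make an angle $O(h^8)$, and $m_k=O(h^{16})$. By (1.2), the new direction is $-g+\|g\|\varrho$, where

$$\varrho=\frac{m_k\|g\|}w\,v=O(h^4)\,v.$$

Hence $\|\varrho\|=O(h^4)$, $\varrho_y=O(h^6)$ and $\varrho_z=O(h^{p+6})$. Also $z=O(h^{p+3})$, and the current value of $y$ is $h'=h-2h^2+O(h^5)$.

Each estimate is better, by a positive power of $h$, than (3.7) and (3.8) require. For small $h$ we have a restart of size $h'$. ∎

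We can now prove that Theorem 2.1 is sharp.

**Theorem 3.1** There are a coercive polynomial $f$ on $\mathbf R^4$ and a nonempty open set of starting points, from each of which the Algorithm has an infinite run of exact Wolfe steps with the following properties.

(a) The cluster points are exactly $-e_a$, $0$ and $e_a$, and $\|g(0)\|=1$.

(b) For some $c_2>0$ and all sufficiently large $N$,

$$\#\{k\le N:\|g_k\|\ge\tfrac12\}\ge c_2\frac N{\log N}.$$

Consequently $\sum_{k\le N}\|g_k\|\asymp N/\log N$. The same run is valid for all $\mu\ge0$ and $0<\delta<\sigma<\frac12$, and it is also a run of the WYL method.

**Proof** Take $f$ from (3.4) and a sufficiently small $h_0>0$. Consider the points with $0<y<h_0$ at which the inequalities in (3.7) hold strictly with $h=y$. They form a nonempty open set. Since $d_1=-g_1$, each is a restart with $\varrho=0$.

Apply Lemmas 3.3 and 3.4 repeatedly, using $f\circ H=f$. This gives an infinite run whose restart sizes satisfy $h_{j+1}=h_j-2h_j^2+O(h_j^5)$. For small $h_0$,

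$$1\le\frac1{h_{j+1}}-\frac1{h_j}\le3,$$

so $h_j\asymp1/j$ as $j\to\infty$.

All iterates of the $j$-th passage lie within $O(h_j)$ of $\{-e_a,0,e_a\}$, and the passage comes that close to each of the three points. Since $g(0)=e_z$, this proves (a).

The $j$-th passage takes $O(\log(1/h_j))$ steps, so the first $j$ passages take $O(j\log j)$ steps. Each contains an iterate near the origin, where $\|g_k\|\ge\frac12$. This proves (b). The matching upper bound is Theorem 2.1, and the last assertion follows from Section 1. ∎

**Remark** Theorem 3.1 uses the freedom, allowed by the SWP rule, to choose among several local minimizers on a search line. We make no claim of sharpness for line searches that always return the first or the global minimizer. We have not computed the degree of $f$, and we do not know whether the order $N/\log N$ is attained in dimension two or three.

## [ References ]

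[1] CAO W, WANG K R. Global convergence of a new conjugate gradient method for modified Liu-Storey formula[J]. Journal of East China Normal University (Natural Science), 2010(1): 44-51.

[2] LIU Y, STOREY C. Efficient generalized conjugate gradient algorithms, Part 1: Theory[J]. J Optim Theory Appl, 1991, 69: 129-137.

[3] WEI Z X, YAO S W, LIU L Y. The convergence properties of some new conjugate gradient methods[J]. Appl Math Comput, 2006, 183: 1341-1350.

[4] YAO S W, WEI Z X, HUANG H. A note about WYL's conjugate gradient method and its applications[J]. Appl Math Comput, 2007, 191: 381-388.

[5] GILBERT J C, NOCEDAL J. Global convergence properties of conjugate gradient methods for optimization[J]. SIAM J Optim, 1992, 2(1): 21-42.

[6] ABSIL P A, MAHONY R, ANDREWS B. Convergence of the iterates of descent methods for analytic cost functions[J]. SIAM J Optim, 2005, 16(2): 531-547.

[7] POWELL M J D. Nonconvex minimization calculations and the conjugate gradient method[M]//Lecture Notes in Mathematics 1066. Berlin: Springer, 1984: 122-141.

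[8] DAI Y H, HAN J Y, LIU G H, et al. Convergence properties of nonlinear conjugate gradient methods[J]. SIAM J Optim, 1999, 10(2): 345-358.

[9] DAI Y H. A perfect example for the BFGS method[J]. Math Program, 2013, 138: 501-530.

[10] MASCARENHAS W F. The divergence of the BFGS and Gauss Newton methods[J]. Math Program, 2014, 147: 253-276.

[11] DIAO R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants[EB/OL]. arXiv:2609.09686, 2026.

[12] LIU B Q, WANG Z C, WEN Z W, et al. On the nonconvergence of the DFP method[EB/OL]. arXiv:2608.21708, 2026.

[13] ŁOJASIEWICZ S. Ensembles semi-analytiques[M]. Bures-sur-Yvette: IHES, 1965.
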